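# On the Connectedness and Contractibility of the Set of Generalized Nash Equilibria under Linear Shared Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized Nash equilibria (GNEs) of a game with shared constraints often form a continuum, in which the variational equilibria (VEs) are those supported by uniform prices. Kulkarni and Shanbhag proved that the two concepts agree in Brouwer degree. We ask when they agree in homotopy type, and when every component of GNEs contains a VE. For linear constraints we identify one obstruction, which we call a *backfire*: a system of discriminatory prices that raises the load on every priced shared constraint.

Fix the matrices of a linear-quadratic game on a polytope. Let the linear cost terms and the bounds vary, including bounds on each player's own contribution to each shared constraint. We prove that the GNE set is always connected if and only if it is always contractible, and that both hold exactly when there is no backfire. For monotone games, this is also equivalent to the VE set always being a deformation retract of the GNE set.

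For nonlinear objectives on a polytope, the same condition on the Jacobian gives connectedness, and it gives contractibility for analytic or semialgebraic data. The condition is strictly weaker than the $\mathbf P_0$ property of the primal-dual map, and it holds in Nash-Cournot power markets with nested capacity limits. Without it, two-player strongly monotone games realize the homotopy type of every nonempty finite simplicial complex.

## 1 Introduction

The subject of this paper is the equilibrium set of a generalized Nash game with shared constraints [15, 23]. In such a game each player minimizes his own objective, and the players must jointly satisfy a common set of constraints. The equilibria are often not isolated, which leads one to study them as a topological space.

Player $i\in\mathcal N=\{1,\dots,N\}$ chooses $x_i\in\mathbb R^{m_i}$. We write $x=(x_i,x^{-i})\in\mathbb R^m$ for the strategy tuple. Player $i$ faces the problem

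$$
\mathrm P_i(x^{-i})\qquad \underset{x_i}{\text{minimize}}\ \ \varphi_i(x_i;x^{-i})\quad\text{subject to}\quad (x_i,x^{-i})\in\mathbb C,
$$

where

$$
\mathbb C=\{x\mid Ax\le b,\ \ \ell\le Bx\le u\}. \tag{1}
$$

The $n$ rows of $A=[A_1\ \cdots\ A_N]$ are the shared constraints, and the block diagonal matrix $B=\operatorname{diag}(B_1,\dots,B_N)$ collects the private ones. Put $F_i=\nabla_{x_i}\varphi_i$ and $F=(F_1,\dots,F_N)$.

**Definition 1.1 (Generalized Nash equilibrium)** *A tuple $x\in\mathbb C$ is a GNE if $x_i$ solves $\mathrm P_i(x^{-i})$ for every $i$. The set of GNEs is denoted by $E$.*

**Definition 1.2 (Variational equilibrium)** *A tuple $x\in\mathbb C$ is a VE if $F(x)^T(y-x)\ge0$ for all $y\in\mathbb C$. The set of VEs is denoted by $V$.*

One has $V\subseteq E$, and the VEs are the GNEs at which all players can be given the same multipliers, or prices, for the shared constraints [9]. Kulkarni and Shanbhag [18] asked when $E\neq\emptyset$ forces $V\ne\emptyset$, in which case the VE is a *refinement* of the GNE. They showed that the natural maps of the two problems have the same Brouwer degree wherever it is defined. An isolated compact set of GNEs of nonzero degree therefore contains a VE. The degree gives no such information about the other components of $E$, which are already present in the best known example of the subject.

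**Example 1. Harker's game [15]:** Let $0\le x_1,x_2\le10$, $x_1+x_2\le15$ and

$$
F(x)=\left(2x_1+\tfrac83x_2-34,\ \ \tfrac54x_1+2x_2-\tfrac{97}4\right).
$$

This map is strongly monotone and $V=\{(5,9)\}$, while $E=V\cup\{(t,15-t)\mid 9\le t\le10\}$. At the VE the resource is not exhausted. Now charge player 2, and only him, a unit price for it. He withdraws three units, player 1 adds four, and play moves to the GNE $(9,6)$. The price has increased the total use of the resource. □

Our goal is to determine when the VE refines the GNE component by component, and when the inclusion $V\subseteq E$ is a homotopy equivalence. There are two reasons to ask. First, a component without a VE is a separate regime of play that a modeler who computes only VEs will never see. Second, other GNEs are often sought by varying prices or weights [20], or by optimizing a fairness criterion over $E$ [14]. A search that moves continuously through equilibria stays in one component.

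We show that the effect in Example 1, which we call a *backfire*, is the only obstruction. Our results concern constraints of the form (1), under the two assumptions of Section 1.1.

1. Suppose that $\mathbb C$ is a polytope and that the Jacobian of $F$ admits no backfire on $\mathbb C$. Then $E$ is connected, and it is contractible if $F$ is analytic or semialgebraic (Theorem 5). If $\mathbb C$ is unbounded, the same condition implies that a bounded component of $E$ is all of $E$ and contains a VE (Corollary 6).
2. For the family of linear-quadratic games with given matrices, the condition is also necessary (Theorem 7). If every game of the family has a connected GNE set, then every game has a contractible one.
3. The $\mathbf P_0$ hypothesis of [18] excludes backfires. For linear-quadratic games it is the exact condition for connectedness under *two-sided* shared constraints and arbitrary private polytopes (Theorem 9).

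Earlier descriptions of $E$ as a manifold are local; see [18, Theorem 20] and Dorsch, Jongen and Shikhman [6]. The closest global results that we know of concern complementarity problems. Bounded solution sets of $\mathbf P_0$ problems are connected [8, 13], and Jones and Gowda [17] study the matrices whose linear complementarity problems always have connected solution sets. For games, $\mathbf P_0$ conditions are used in [18, Theorem 17] to obtain a VE, and by Dreves, Facchinei, Kanzow and Sagratella [7] to show that stationary points of a merit function are equilibria. For linear constraints we weaken the $\mathbf P_0$ hypothesis, assume no bound on the multipliers, determine the homotopy type, and prove a converse.

Section 2 contains the main theorems, in the primal space. Section 3 compares them with the primal-dual theory. Section 4 treats power markets and gives further examples, and Section 5 concludes.

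### 1.1 Background

Two assumptions are in force throughout.

**Assumption 1** *Each $\varphi_i$ is $C^2$ on $\mathbb R^m$ and convex in $x_i$. The set $\mathbb C$ is nonempty, but it may have empty interior.*

**Assumption 2** *$B$ has full column rank, and every row of $A_i$ is a scalar multiple of a row of $B_i$.*

Assumption 2 allows a player's own contribution to a shared constraint to be bounded individually. It holds with $B=I$ whenever each shared constraint involves at most one variable of each player. Any polyhedron can be written so as to satisfy it, by appending redundant rows to $B$. The bounds $\ell,u$ are finite unless we say otherwise, so that $\mathbb C$ is compact.

Stack the constraints as $Gx\le h$, where $G=[A;B;-B]$, and let $s(x)=h-Gx$. We write $G_i$ for the columns of player $i$ and $G_{ki}$ for row $k$ of $G_i$, and we define $A_{ki}$ likewise. A set used as a subscript selects rows. Since the constraints are linear, $x\in\mathbb C$ is a GNE if and only if there are vectors $\xi_1,\dots,\xi_N$ with

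$$
F_i(x)+G_i^T\xi_i=0,\qquad 0\le\xi_i\perp s(x)\qquad\forall i\in\mathcal N. \tag{2}
$$

Fixing the set of active constraints shows that $E$ is a finite union of sets, each defined by weak inequalities that are affine in $(x,F(x))$. In particular $E$ is closed. If $F$ is semialgebraic or real analytic and $E$ is compact, then $E$ is triangulable [19], and so it is a retract of a neighborhood in $\mathbb R^m$ [16, Appendix]. When $\mathbb C$ is compact, $V$ is nonempty and compact, and it is convex if $F$ is monotone [10].

The Jacobian of $F$ is written $JF$. Positive (semi)definite matrices need not be symmetric. A point $x\in\mathbb C$ is *stationary* for a function $\rho$ if $\nabla\rho(x)^T(y-x)\ge0$ for all $y\in\mathbb C$.

We use two standard facts, whose short proofs are recalled in the Appendix. The first expresses the invariance of semimonotone matrices under transposition.

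**Lemma 1 ([3])** *Let $M$ be a square matrix with $M^T\nu<0$ for some $\nu>0$. Then there is a nonzero $\theta\ge0$ such that $(M\theta)_k<0$ whenever $\theta_k>0$.*

**Lemma 2** *Let $\mathbb C$ be compact and convex, and let $\rho\in C^1(\mathbb R^m)$. If no $x\in\mathbb C$ with $\rho(x)\ge\varepsilon$ is stationary, then $\{x\in\mathbb C\mid\rho(x)\le\varepsilon\}$ is a retract of $\mathbb C$.*

## 2 The Equilibrium Set in the Primal Space

We start with the obstruction. In the following definition, $H\in\mathbb R^{m\times m}$ stands for a Jacobian of $F$.

**Definition 2.1 (Backfire)** *A backfire for $(H,A,B)$ consists of a nonzero $d\in\mathbb R^m$, prices $\Lambda=(\lambda_1,\dots,\lambda_N)$ with $\lambda_i\in\mathbb R^n_+$, and a vector $\mu$ indexed by the rows of $B$, such that*

**(B1)** $(Hd)_i+A_i^T\lambda_i+(B^T\mu)_i=0$ *for every player $i$;*

**(B2)** $(Ad)_k>0$ *whenever $\lambda_{ik}>0$ for some $i$;*

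**(B3)** $\mu_r(Bd)_r>0$ *whenever $(Bd)_r\ne0$.*

*It is a weak backfire if (B3) is relaxed to $\mu_r(Bd)_r\ge0$ for all $r$.*

By (B1), $d$ is the linearized response of the players to the prices. By (B3), the private constraints only hold this response back. By (B2), the load on every priced constraint nevertheless rises. Since $B$ is block diagonal and injective, (B1) and (B3) give

$$
d_i^T\big((Hd)_i+A_i^T\lambda_i\big)<0\qquad\text{whenever } d_i\ne0. \tag{3}
$$

Summing (3) over the players shows that uniform prices never backfire when $H$ is positive semidefinite. In Example 1, a backfire is given by $d=(5,-4)$, $\Lambda=(0,2)$ and $\mu=(\frac23,-\frac14)$.

### 2.1 A smooth merit function for all GNEs

For a $C^1$ map $\Phi:\mathbb R^m\to\mathbb R^m$, define

$$
\rho_\Phi(x)=\min_{\xi\ge0}\ \frac12\sum_{i\in\mathcal N}\Big(\|\Phi_i(x)+G_i^T\xi_i\|^2+\sum_k s_k(x)^2\xi_{ik}^2\Big). \tag{4}
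$$

This is a sign-constrained, player-by-player form of the least squares multiplier estimate of Glad and Polak [12]. For a minimizer $\xi$, put

$$
w_i=-\Phi_i(x)-G_i^T\xi_i,\qquad \nu_k=s_k(x)\sum_{i}\xi_{ik}^2 .
$$

**Lemma 3** *The minimum in (4) is attained, and $w,\nu$ do not depend on the minimizer. Moreover:*

1. *$\rho_\Phi$ is $C^1$, with $\nabla\rho_\Phi(x)=-J\Phi(x)^Tw-G^T\nu$.*
2. *$\big|\sqrt{2\rho_\Phi(x)}-\sqrt{2\rho_{\Phi'}(x)}\big|\le\|\Phi(x)-\Phi'(x)\|$ for any other such map $\Phi'$.*
3. *$E=\{x\in\mathbb C\mid\rho_F(x)=0\}$.*

**Proof:** The number $\sqrt{2\rho_\Phi(x)}$ is the distance from $(-\Phi(x),0)$ to the finitely generated cone

$$
\big\{\big((G_i^T\xi_i)_i,\ (s_k(x)\xi_{ik})_{i,k}\big)\mid\xi\ge0\big\}.
$$

This gives attainment and part 2, and part 3 then follows from (2). The nearest point of the cone is unique, so $w$ and the products $s_k(x)\xi_{ik}$ are unique. If $s_k(x)\ne0$, this determines $\xi_{ik}$ and hence $\nu_k$. If $s_k(x)=0$, then $\nu_k=0$.

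For part 1 we need bounded minimizers. Let $\xi$ be a minimizer, fix $i$, and let $v=G_i^T\xi_i$. Comparison with $\xi_i=0$ gives $\|v\|\le2\|\Phi_i(x)\|$. The polyhedron $\{\zeta\ge0\mid G_i^T\zeta=v\}$ is the sum of the convex hull of its vertices and a cone of nonnegative vectors. Hence some convex combination $\xi_i'$ of vertices satisfies $0\le\xi_i'\le\xi_i$, and it can replace $\xi_i$. Vertices are basic solutions, so $\|\xi_i'\|\le\kappa\|v\|$ for a constant $\kappa$ that depends only on $G$.

Thus, locally in $x$, the minimum in (4) may be taken over a fixed compact set. The $x$-gradient of the minimand equals $-J\Phi(x)^Tw-G^T\nu$ at every minimizer. By Danskin's theorem [4], this vector is the Gateaux derivative of $\rho_\Phi$. It is continuous in $x$, because limits of minimizers are minimizers. ■

The next lemma is the main step. Stationarity produces a relation involving the *transpose* of the Jacobian, with multipliers of both signs. Assumption 2 removes the negative multipliers, and Lemma 1 then removes the transpose.

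**Lemma 4** *Let $\delta\ge0$ and $\Phi(x)=F(x)+\delta B^TBx$. Suppose that $x\in\mathbb C$ is stationary for $\rho_\Phi$ and that $\rho_\Phi(x)>0$. Then $(JF(x),A,B)$ has a weak backfire. If $\delta>0$, it has a backfire.*

**Proof:** Write $H=JF(x)$, $H_\delta=H+\delta B^TB$ and $s=s(x)\ge0$.

*Step 1: Signs.* A minimizer $\xi$ in (4) satisfies

$$
0\le\xi_{ik}\ \perp\ s_k^2\xi_{ik}-G_{ki}w_i\ge0\qquad\forall i,k. \tag{5}
$$

If $w=0$, then (5) gives $s_k\xi_{ik}=0$ for all $i,k$, and so $\rho_\Phi(x)=0$. Hence $w\ne0$. By stationarity and Lemma 3, there is a vector $\pi$ with

$$
H_\delta^Tw+G^T\nu-G^T\pi=0,\qquad 0\le\pi\perp s. \tag{6}
$$

Call row $k$ of $G$ *raised* if $G_{ki}w_i>0$ for some player $i$. We have $\nu\ge0$, and (5) shows that row $k$ is raised whenever $\nu_k>0$. If $\pi_k>0$, then $s_k=0$, and (5) gives $G_{ki}w_i\le0$ for *every* $i$.

*Step 2: Removal of $\pi$.* Let $R=\{r\mid(Bw)_r=0\}$ and $L=\ker B_R$, so that $w\in L$. Let $\gamma_{ki}\in\mathbb R^m$ equal $G_{ki}^T$ in block $i$ and zero elsewhere. Then

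$$
-G^T\pi=\sum_{k,i}\pi_k(-\gamma_{ki}).
$$

By Assumption 2, each nonzero term is a positive multiple of a transposed row of $B$ or of $-B$. By Step 1, that row has a nonnegative inner product with $w$. It is therefore either a raised row of $G$ or an element of $L^\perp$. Collecting terms in (6), we obtain a set $S$ of raised rows and a vector $\bar\nu\in\mathbb R^S$ with

$$
H_\delta^Tw+G_S^T\bar\nu\in L^\perp,\qquad\bar\nu>0. \tag{7}
$$

For each $k\in S$, choose a player $i(k)$ with $G_{k,i(k)}w_{i(k)}>0$. Let $\Gamma$ be the matrix with columns $\gamma_{k,i(k)}$, $k\in S$. Then $\Gamma^Tw>0$.

*Step 3: Transposition.* We claim that there are $d\in L\setminus\{0\}$ and $\theta\in\mathbb R^S_+$ such that

$$
H_\delta d+\Gamma\theta\in L^\perp,\qquad (Gd)_k>0\ \text{ whenever }\theta_k>0. \tag{8}
$$

Let the columns of $Z$ be a basis of $L$, and put $Q=Z^TH_\delta Z$. If $Q$ is singular, take $\theta=0$ and $d=Zv$ with $0\ne v\in\ker Q$.

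Otherwise put $T=ZQ^{-1}Z^T$. Since $w\in L$, relation (7) gives $w=-T^TG_S^T\bar\nu$. In particular $S\ne\emptyset$. The square matrix $M=G_ST\Gamma$ satisfies

$$
M^T\bar\nu=-\Gamma^Tw<0.
$$

Take $\theta$ from Lemma 1, and let $d=-T\Gamma\theta\in L$. Then $Z^T(H_\delta d+\Gamma\theta)=0$. The vector $G_Sd=-M\theta$ is positive on the nonempty support of $\theta$, so $d\neq0$ and (8) holds.

*Step 4: The backfire.* For each $k\in S$ that is a row of $A$, put $\lambda_{i(k),k}=\theta_k$. Set all other prices to zero. Then (B2) holds.

The remaining columns of $\Gamma$ are transposed rows of $\pm B$. By (8), their contribution to $\Gamma\theta$ has the form $B^T\mu^1$, with $\mu^1_r(Bd)_r\ge0$ for all $r$. Also by (8), we have $H_\delta d+\Gamma\theta=-B^T\mu^0$ for some $\mu^0$ supported on $R$, where $Bd$ vanishes. The vector

$$
\mu=\delta Bd+\mu^1+\mu^0
$$

satisfies (B1), and $\mu_r(Bd)_r\ge\delta(Bd)_r^2$ for all $r$. ■

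### 2.2 Sufficiency

The passage to the limit below follows Aronszajn's method [1] of exhibiting a solution set as a decreasing intersection of retracts.

**Theorem 5** *Let $\ell,u$ be finite, and suppose that $(JF(x),A,B)$ has no backfire at any $x\in\mathbb C$.*

*(a) $E$ is the intersection of a decreasing sequence of retracts of $\mathbb C$. In particular, it is nonempty, compact and connected.*

*(b) If $F$ is semialgebraic or real analytic, then $E$ is a retract of $\mathbb C$, and hence contractible.*

*(c) If $F$ is as in (b) and is monotone on $\mathbb C$, then $V$ is a strong deformation retract of $E$.*

**Proof:** (a) Let $\varepsilon_j=3^{-j}$. By Lemma 3(2), there is $\delta_j>0$ such that the merit function $\rho_j$ of $x\mapsto F(x)+\delta_jB^TBx$ satisfies $|\rho_j-\rho_F|\le\varepsilon_j$ on $\mathbb C$. By Lemma 4, $\rho_j$ has no stationary point of positive value. By Lemma 2, the set $S_j=\{x\in\mathbb C\mid\rho_j(x)\le2\varepsilon_j\}$ is a retract of $\mathbb C$. Furthermore,

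$$
\{x\in\mathbb C\mid\rho_F(x)\le\varepsilon_j\}\ \subseteq\ S_j\ \subseteq\ \{x\in\mathbb C\mid\rho_F(x)\le3\varepsilon_j\}.
$$

Hence $S_{j+1}\subseteq S_j$ and $\bigcap_jS_j=E$. A decreasing intersection of nonempty compact connected sets is nonempty, compact and connected.

(b) By Section 1.1, some neighborhood of $E$ retracts onto $E$. This neighborhood contains $S_j$ for large $j$. Composing the two retractions gives a retraction $r:\mathbb C\to E$.

(c) The set $V\subseteq E$ is nonempty, compact and convex. Let $\Pi_V$ be the Euclidean projection onto it. The required deformation is $(x,t)\mapsto r\big((1-t)x+t\,\Pi_V(x)\big)$. ■

For unbounded $\mathbb C$, where a VE need not exist, we obtain a refinement theorem in the sense of [18].

**Corollary 6** *Allow $\ell,u$ to have infinite entries, and suppose that $(JF(x),A,B)$ has no backfire at any $x\in\mathbb C$. If $E$ has a nonempty bounded connected component $E_0$, then $E=E_0$ and the game has a VE. If moreover $F$ is semialgebraic or real analytic, then $E$ is contractible.*

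**Proof:** Let $Q_t=\{x\mid\|Bx\|_\infty\le t\}$, and choose $t_0$ with $E_0\subset\operatorname{int}Q_{t_0}$. For $t>t_0$, let $E_t$ be the GNE set of the game on $\mathbb C\cap Q_t$. Theorem 5 applies to this game. Since the players' problems are convex, $E_t$ and $E$ agree in $\operatorname{int}Q_t$.

Suppose that $E_t\not\subseteq Q_{t_0}$. In a compact connected metric space, every component of a proper closed subset meets the boundary of that subset [21, Chapter V]. So the component of $E_t\cap Q_{t_0}=E\cap Q_{t_0}$ that contains $E_0$ meets $\partial Q_{t_0}$. This contradicts the maximality of $E_0$.

Thus $E_t$ is a connected subset of $E$ containing $E_0$, which means that $E_t=E_0$. As $t$ is arbitrary, $E=E_0=E_t$. A VE of the truncated game lies in $\operatorname{int}Q_t$, and is therefore a VE of the original game. The last assertion follows from Theorem 5(b). ■

### 2.3 Necessity and the characterization

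Let $H$ have symmetric positive semidefinite diagonal blocks. Every map $F(x)=Hx+q$ then arises from quadratic objectives that satisfy Assumption 1. Let $\mathcal F(H,A,B)$ be the family of these games, over all finite $q,b,\ell,u$ for which $\mathbb C\ne\emptyset$.

**Theorem 7** *Under Assumption 2, the following statements are equivalent. "Every game" means every game in $\mathcal F(H,A,B)$.*

*(a) $(H,A,B)$ has no backfire.*

*(b) In every game, $E$ is contractible.*

*(c) In every game, $E$ is connected.*

*(d) In every game, an isolated GNE is the only GNE.*

*If $H$ is positive semidefinite, they are also equivalent to each of the following.*

*(e) In every game, $V$ is a strong deformation retract of $E$.*

*(f) In every game, each component of $E$ contains a VE.*

*If $H$ is positive definite, they are also equivalent to each of the following.*

*(g) In every game in which $-H^{-1}q$ satisfies all constraints strictly, this point is the only GNE.*

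*(h) In every game, each stationary point of $\rho_F$ on $\mathbb C$ is a GNE.*

**Proof:** Theorem 5 gives (a)⇒(b), and it gives (a)⇒(e) when $H$ is positive semidefinite. The implications (b)⇒(c)⇒(d) and (e)⇒(f) are immediate.

*Step 1: (d)⇒(a) and (f)⇒(a).* Let $(d,\Lambda,\mu)$ be a backfire. By (B3), there is $\delta>0$ such that $\mu'=\mu-\delta Bd$ satisfies $\mu'_r(Bd)_r\ge0$ for all $r$. Define a game by

$$
q=\delta B^TBd,\qquad \ell=\min(0,Bd),\qquad u=\max(0,Bd),\qquad
b_k=\begin{cases}(Ad)_k&\text{if }(Ad)_k>0,\\ 1&\text{otherwise.}\end{cases}
$$

Both $0$ and $d$ are feasible. By (B1), $F_i(d)+A_i^T\lambda_i+(B^T\mu')_i=0$ for all $i$. Each nonzero multiplier belongs to a constraint that is active at $d$, and it has the correct sign. Thus $d$ is a GNE.

For $x\in\mathbb C$, each $(Bx)_r$ lies between $0$ and $(Bd)_r$. Since $B$ is injective, there is $\gamma>0$ with

$$
q^Tx=\delta\sum_r|(Bd)_r|\,|(Bx)_r|\ge\gamma\|x\|\qquad\forall x\in\mathbb C.
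$$

Hence $0$ is a VE, and

$$
F(x)^Tx\ge\gamma\|x\|+x^THx\qquad\forall x\in\mathbb C. \tag{9}
$$

Because $b>0$, the shared constraints are slack near $0$. At a GNE $x$ near $0$, each player can therefore move slightly toward the origin, and so $F(x)^Tx\le0$. For small $x$, inequality (9) then forces $x=0$. Thus $0$ is an isolated GNE different from $d$, and (d) fails.

Every VE also satisfies $F(x)^Tx\le0$. If $H$ is positive semidefinite, (9) therefore gives $V=\{0\}$. The component of $d$ then contains no VE, and (f) fails.

In the remaining steps, $H$ is positive definite.

*Step 2: (d)⇒(g).* A strictly feasible point is a GNE exactly when $F$ vanishes there. So $-H^{-1}q$ is an isolated GNE whenever it is strictly feasible.

*Step 3: (g)⇒(h).* If (h) fails, Lemma 4 with $\delta=0$ gives a weak backfire $(d,\Lambda,\mu)$. By Carathéodory's theorem for cones, we may assume that the rows of $B$ indexed by $R=\operatorname{supp}\mu$ are linearly independent. Then $B_RH^{-1}B_R^T$ is positive definite. Hence there is $\eta$ such that $e=-H^{-1}B_R^T\eta$ satisfies $B_Re=\mu_R$. If $R=\emptyset$, take $e=0$.

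For small $t>0$, put $y=d+te$ and $\mu'=\mu_R+t\eta$. Then $y\neq0$ and

$$
(Hy)_i+A_i^T\lambda_i+(B_R^T\mu')_i=0\qquad\forall i.
$$

Moreover, $(Ay)_k>0$ on all priced rows, and $\mu'_r(By)_r>0$ for $r\in R$.

Take $q=0$, and set $b_k=(Ay)_k$ on the priced rows. For $r\in R$, set $u_r=(By)_r$ if $\mu'_r>0$, and $\ell_r=(By)_r$ if $\mu'_r<0$. Choose all other bounds to be slack at both $0$ and $y$. Then $0$ is strictly feasible and $y$ is a second GNE, so (g) fails.

*Step 4: (h)⇒(c).* By Lemma 2, the set $\{x\in\mathbb C\mid\rho_F(x)\le\varepsilon\}$ is connected for each $\varepsilon>0$. These compact sets decrease to $E$. ■

**Remark:** Let $H$ be positive definite. Eliminating $x$ from (2) leaves a linear complementarity problem whose matrix sends $\xi$ to $N$ copies of $GH^{-1}(G_i^T\xi_i)_{i\in\mathcal N}$. This is the matrix required to be $\mathbf P_0$ in [7]. Statement (g) says precisely that it is *semimonotone*, that is, no nonzero $\xi\ge0$ has an image that is negative throughout the support of $\xi$.

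For general complementarity problems, semimonotonicity does not give connectedness. The problem with matrix $\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)$ and constant vector $(-1,-1)$ has three isolated solutions. In the games considered here, semimonotonicity gives contractibility. □

## 3 The Primal-dual Map and the $\mathbf P_0$ Property

For the constraints $Ax\le b$, the primal-dual map of [18] is

$$
\psi(x,\Lambda)=\big((F_i(x)+A_i^T\lambda_i)_{i\in\mathcal N},\ b-Ax,\ \dots,\ b-Ax\big),
$$

with $N$ copies of $b-Ax$. Its blocks are the vectors $x_i$ and the scalars $\lambda_{ik}$. The map is $\mathbf P_0$ if any two distinct points $z,z'$ differ in some block $j$ for which $(z_j-z_j')^T(\psi_j(z)-\psi_j(z'))\ge0$.

Let $\Psi(H,A)$ be the Jacobian of $\psi$ at a point where $JF=H$. We say that it *reverses* a nonzero vector $(d,\Lambda)$ if every nonzero block of this vector has a negative product with the corresponding block of its image. Explicitly, this means that (3) holds and that $\lambda_{ik}(Ad)_k>0$ whenever $\lambda_{ik}\ne0$. A reversed vector necessarily has $d\ne0$.

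**Lemma 8** *The triple $(H,A,B)$ has a backfire for some $B$ satisfying Assumption 2 if and only if $\Psi(H,A)$ reverses a vector $(d,\Lambda)$ with $\Lambda\ge0$.*

**Proof:** A backfire gives such a vector, by (3) and (B2). Conversely, let $(d,\Lambda)$ be reversed, with $\Lambda\ge0$. Put $\bar B_i=[I;A_i]$ and

$$
g_i=-(Hd)_i-A_i^T\lambda_i-\delta\bar B_i^T\bar B_id_i .
$$

By (3), we have $g_i^Td_i\ge0$ for all $i$ when $\delta>0$ is small. Take $B_i=[\bar B_i;g_i^T]$, and give its rows the multipliers $(\delta\bar B_id_i,1)$. Then (B1)–(B3) hold. ■

**Theorem 9** *(a) Let $D\supseteq\mathbb C$ be convex with nonempty interior, and suppose that $\psi$ is $\mathbf P_0$ on $D\times\mathbb R_+^{nN}$. Then $(JF(x),A,B)$ has no backfire at any $x\in\mathbb C$.*

*(b) Let $F(x)=Hx+q$, with $H$ as in Section 2.3. Then $\psi$ is $\mathbf P_0$ if and only if $E$ is connected for every $q$ and every nonempty constraint set of the form*

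$$
\{x\in U_1\times\dots\times U_N\mid b'\le Ax\le b\},
$$

*where the $U_i$ are polytopes. In that case, all these GNE sets are contractible.*

**Proof:** (a) A backfire at $x$ gives a reversed vector $(d,\Lambda)$ with $\Lambda\ge0$. The inequalities are strict, so the same vector is reversed at a nearby point $x'\in\operatorname{int}D$. For small $t>0$, the points $(x',0)$ and $(x'+td,t\Lambda)$ violate the $\mathbf P_0$ property.

(b) The affine map $\psi$ is $\mathbf P_0$ exactly when $\Psi(H,A)$ reverses no vector. Splitting $\Lambda$ into its positive and negative parts shows that this holds exactly when $\Psi(H,[A;-A])$ reverses no vector with nonnegative prices. By Lemma 8, this means that $(H,[A;-A],B)$ has no backfire for any $B$ satisfying Assumption 2. Every product of polytopes has the form $\{x\mid\ell\le Bx\le u\}$ for such a $B$, so Theorem 7 completes the proof. ■

For linear constraints, Theorem 9(a) and Corollary 6 contain [18, Theorem 17]. The boundedness of the entire primal-dual solution set is replaced by the boundedness of one primal component.

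### 3.1 Games coupled only through the constraints

Lemma 18 of [18] shows that the Jacobian of $\psi$ is a $\mathbf P_0$ matrix when there is one shared constraint and $H$ is block diagonal and positive definite. The case of several constraints is left open there. We settle it for scalar players and linear constraints.

A matrix is *strongly sign determined* if, in each of its nonsingular square submatrices, all nonzero terms of the determinant expansion have the same sign. Banaji, Donnell and Baigent [2] introduced this class to obtain $\mathbf P$-matrix Jacobians in chemical reaction networks.

**Proposition 10** *Let $m_i=1$ for all $i$, let $B=I$, and let $H$ be diagonal and nonnegative.*

*(a) A backfire exists if and only if there is $d\ne0$ such that, for each $i$ with $d_i\neq0$, some row $k$ satisfies $A_{ki}d_i<0<(Ad)_k$. In particular, there is none if each column of $A$ is nonnegative or nonpositive.*

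*(b) The triple $(H,[A;-A],I)$ has no backfire if and only if $A$ is strongly sign determined. This is also the exact condition for the affine map $\psi$ to be $\mathbf P_0$.*

**Proof:** (a) In a backfire, (3) gives $\sum_k\lambda_{ik}A_{ki}d_i<0$ whenever $d_i\ne0$. Together with (B2), this yields the required row. Conversely, charge each player with $d_i\ne0$ a large price on his row, set all other prices to zero, and define $\mu$ by (B1). Then (B3) holds. If each column has one sign, the condition forces $A_id_i\le0$ for all $i$, which is incompatible with $(Ad)_k>0$.

(b) By (a), a backfire amounts to a vector $d\neq0$ and rows $k(i)$ such that $d_iA_{k(i),i}(Ad)_{k(i)}<0$ on the support of $d$. Consider the matrices

$$
M=\big(A_{k(i),i}\,A_{k(i),j}\big)_{i,j\in J},
$$

over all $J\subseteq\mathcal N$ and all assignments $k(\cdot)$. This collection is closed under taking principal submatrices. By [11], a matrix $M$ has a negative principal minor exactly when some $d\ne0$ satisfies $d_i(Md)_i<0$ on its support. Hence a backfire exists if and only if, for some $J$ and $k(\cdot)$,

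$$
\det M=\Big(\prod_{i\in J}A_{k(i),i}\Big)\det\big(A_{k(i),j}\big)_{i,j\in J}<0 .
$$

This says that a nonsingular submatrix of $A$ has a term whose sign is opposite to that of its determinant. The last assertion follows from Theorems 7 and 9(b), because polytopes in $\mathbb R$ are intervals. ■

**Example 2. Contractibility without the $\mathbf P_0$ property:** Three users with decoupled convex quadratic costs send flow along a line of three capacitated links, on the routes $\{1,2\}$, $\{1,2,3\}$ and $\{2,3\}$. Then

$$
A=\begin{pmatrix}1&1&0\\1&1&1\\0&1&1\end{pmatrix}.
$$

Since $A\ge0$, every game in $\mathcal F(H,A,I)$ has a contractible GNE set. However, $\det A=-1$ while the diagonal term is $+1$, so $\psi$ is not $\mathbf P_0$. Accordingly, some of these games have disconnected GNE sets once lower bounds on the link loads are allowed. □

For vector strategies there is a criterion in terms of the bipartite graph that joins player $i$ to constraint $k$ when $A_{ki}\ne0$.

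**Proposition 11** *Let $H$ be block diagonal and positive semidefinite. If this graph is a forest, there is no backfire for any $B$. If it has a cycle, and the nonzero rows of each $A_i$ are linearly independent, then there is a backfire for some $B$.*

**Proof:** Suppose that a backfire exists. By (3) and (B2), each player with $d_i\ne0$ has a row $k(i)$ with $A_{k(i),i}d_i<0<(Ad)_{k(i)}$. Some player $j\ne i$ then has $A_{k(i),j}d_j>0$, and so $k(j)\neq k(i)$. Iterating gives an infinite walk $i,k(i),j,k(j),\dots$ that never backtracks. The graph therefore has a cycle.

Conversely, let $i_1,k_1,\dots,i_L,k_L$ be a cycle, with indices taken modulo $L$. Choose $d$ so that $A_{i_t}d_{i_t}=2e_{k_{t-1}}-e_{k_t}$, with $d_i=0$ off the cycle. Then $(Ad)_{k_t}=1$ for all $t$. If the prices $\lambda_{i_t,k_t}$ are large and all others are zero, then $(d,\Lambda)$ is reversed. Now apply Lemma 8. ■

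## 4 The Equilibrium Set in Power Markets

Firm $i$ operates plants at some nodes of a network and produces $x_{ik}$ at node $k$. The shared constraints are lower or upper bounds on the nodal totals $X_k=\sum_ix_{ik}$. We assume that

$$
F_{ik}(x)=f_{ik}(x_{ik},X_k), \tag{10}
$$

where each $f_{ik}$ is $C^1$ and nondecreasing in both arguments. The Nash-Cournot model of [18, Section 4] has prices $\alpha_k-\beta_kX_k$, with $\beta_k\ge0$, and convex costs $\zeta_{ik}$. It is the case

$$
f_{ik}=\zeta_{ik}'(x_{ik})+\beta_kx_{ik}+\beta_kX_k-\alpha_k .
$$

We also let each firm couple its plants. The rows of $B_i$ are the indicator vectors of a *laminar* family of groups of its plants that includes all singletons. Laminar means that any two groups are nested or disjoint, as with plant, regional and firm-wide limits. If nodes are read as time periods, the same model describes vehicle charging with cumulative battery limits.

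**Proposition 12** *Under (10), with laminar private constraints, $(JF(x),A,B)$ has no backfire at any $x$. Hence Theorem 5 and Corollary 6 apply.*

**Proof:** We adapt the uniqueness argument of Orda, Rom and Shimkin [22] for parallel links. Suppose that $(d,\Lambda,\mu)$ is a backfire. Let $\sigma_{ik},\tau_{ik}\ge0$ be the two partial derivatives of $f_{ik}$. Put

$$
D_k=\sum_id_{ik},\qquad p_{ik}=\tau_{ik}D_k+(A_i^T\lambda_i)_k.
$$

By (B2),

$$
p_{ik}\ge0\ \text{ if }D_k\ge0,\qquad p_{ik}\le0\ \text{ if }D_k\le0. \tag{11}
$$

Condition (B1) reads $\sigma_{ik}d_{ik}+p_{ik}+(B^T\mu)_{ik}=0$.

Arrange the groups of firm $i$ in a tree, with the plants as leaves and an additional root above the maximal groups. The number $(B_id_i)_r$ is then a flow on the edge above group $r$, and this flow is conserved except at the leaves and the root. Decompose it into paths. This writes $d_i$ as a positive combination of vectors $c$ of the form $\pm e_k$ or $e_k-e_l$, where each nonzero $(B_ic)_r$ has the same strict sign as $(B_id_i)_r$.

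For each such $c$, condition (B3) gives $c^T(B^T\mu)_i>0$. Also $\sum_k\sigma_{ik}d_{ik}c_k\ge0$, because the singletons are groups. Hence

$$
p_i^Tc<0. \tag{12}
$$

Let $P=\{k\mid D_k>0\}$. If $\sum_{k\in P}c_k>0$, then $c$ is $e_k$ or $e_k-e_l$ with $k\in P$ and $l\notin P$. In that case (11) contradicts (12). Summing over all paths and firms therefore gives $\sum_{k\in P}D_k\le0$, so $P=\emptyset$.

Symmetrically, no $D_k$ is negative. Thus $p=0$ by (11). By (12) there are then no paths at all, which contradicts $d\ne0$. ■

### 4.1 Further examples

The first example shows that Proposition 12 fails for weighted private limits.

**Example 3. Emission limits:** Two firms each have plants at the same two nodes. The shared constraints are demand floors, so $A_1=A_2=-I$. Besides its plant limits, firm $i$ has limits on its emissions $g_i^Tx_i$, where $g_1=(2,1)$ and $g_2=(1,2)$.

Take $d_1=(1,-2)$ and $d_2=(-2,1)$. Then $g_i^Td_i=0$ and $Ad=(1,1)$. Give the plant rows the multipliers $d_{ik}$, and give both emission rows a large multiplier $\tau$. With

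$$
\lambda_i=(Hd)_i+d_i+\tau g_i\ge0,
$$

this is a backfire, whatever $H$ may be. By Theorem 7, every monotone linear-quadratic market of this form has, for suitable linear terms and bounds, a component of GNEs with no VE. □

The second example shows that, without a condition such as ours, equality of degrees places no restriction on the homotopy type of $E$. It is in the spirit of Datta's universality theorem for finite games [5].

**Example 4. Games with a GNE set of arbitrary homotopy type:** Let $\Delta$ be a nonempty finite simplicial complex, realized in the standard simplex $\Sigma$ with $e_1$ as one of its vertices. Let $P$ range over the sets of vertices that are not faces of $\Delta$. The function

$$
g(y)=\sum_P\min_{k\in P}y_k
$$

is nonnegative on $\Sigma$ and vanishes exactly on $\Delta$.

Player 1 chooses $(y,z)$, where $z=(z_0,(z_P)_P)$, and player 2 chooses $(y',t)$. Their objectives are

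$$
\varphi_1=\tfrac12\|y\|^2+\tfrac12\|z-(2,\dots,2)\|^2,\qquad\varphi_2=\tfrac12\|y'\|^2+\tfrac12(t-1)^2.
$$

Thus $JF=I$, and the VE is unique. The constraints are

$$
y=y'\in\Sigma,\qquad 0\le t\le1,\qquad z\ge0,\qquad z_P\le y_k\ \ (k\in P),
$$

$$
z_0\le2t,\qquad z_0\le t+1-y_1,\qquad t\le z_0+\sum_Pz_P .
$$

Neither player can change $y=y'$ alone. Player 1 is at his optimum exactly when each coordinate of $z$ is at its upper bound, that is, when

$$
z_P=\min_{k\in P}y_k,\qquad z_0=t+\min(t,1-y_1).
$$

Player 2 is at his optimum exactly when $t=\min(1,z_0+\sum_Pz_P)$. The GNEs therefore correspond to the pairs $(y,t)$ with either $t=1$ or $g(y)=\min(t,1-y_1)=0$. Hence $E$ is homeomorphic to

$$
(\Delta\times\{0\})\ \cup\ (\{e_1\}\times[0,1])\ \cup\ (\Sigma\times\{1\}),
$$

which deformation retracts onto $\Delta\times\{0\}$. □

**Remark:** Contractibility of finite simplicial complexes is undecidable [24, Appendix]. By Example 4, no algorithm decides whether a single linear-quadratic game with rational data has a contractible GNE set. For a whole family $\mathcal F(H,A,B)$ with rational matrices, the question is decidable by Theorem 7. Once the signs of $Ad$ and $Bd$ are fixed, (B1)–(B3) form a system of linear equations and inequalities. □

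## 5 Conclusions

Under linear constraints, the absence of backfiring prices makes the GNE set of a compact game connected. For monotone games with analytic or semialgebraic data, it strengthens the agreement in degree between the GNE and the VE to a homotopy equivalence. For families of linear-quadratic games satisfying Assumption 2 the condition is exact, and connectedness throughout the family already implies contractibility.

Three questions remain open. We have not treated nonlinear shared constraints, for which the multiplier bound in the proof of Lemma 3 can fail. We do not know whether Theorem 5(b) holds for all $C^2$ objectives. We also do not know whether statements (b) and (c) of Theorem 7 remain equivalent without Assumption 2.

## A Appendix

### A.1 Proof of Lemma 1

**Proof:** Choose a minimal nonempty index set $J$ for which some $v>0$ satisfies $M_{JJ}^Tv<0$. It suffices to find $\theta_J\ge0$ with $M_{JJ}\theta_J<0$, and to extend it by zero.

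If there is no such $\theta_J$, Ville's theorem of the alternative gives a nonzero $y\ge0$ with $M_{JJ}^Ty\ge0$. Take the largest $t$ with $v-ty\ge0$. Then $M_{JJ}^T(v-ty)<0$, so $v-ty\ne0$. The support of $v-ty$ is a proper subset of $J$ with the same property as $J$, a contradiction. ■

### A.2 Proof of Lemma 2

**Proof:** Let $T=\{x\in\mathbb C\mid\rho(x)\ge\varepsilon\}$. For each $x\in T$ there is $y^x\in\mathbb C$ such that $\nabla\rho(x')^T(y^x-x')<0$ for all $x'$ near $x$. Cover $T$ by finitely many of these neighborhoods, and assign an arbitrary point of $\mathbb C$ to the open set $\mathbb R^m\setminus T$. A smooth partition of unity gives a smooth map $y:\mathbb R^m\to\mathbb C$ and a number $\eta>0$ with

$$
\nabla\rho(x)^T(y(x)-x)\le-\eta\qquad\forall x\in T.
$$

The flow of $\dot x=y(x)-x$ preserves $\mathbb C$, since

$$
x(t)=e^{-t}x(0)+\int_0^te^{\tau-t}y(x(\tau))\,d\tau
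$$

is an average of points of $\mathbb C$. Every trajectory in $\mathbb C$ reaches $\{\rho\le\varepsilon\}$ in bounded time, and $\rho$ has negative derivative along it at the level $\varepsilon$. The first entry time is therefore continuous. Sending each point to its point of first entry gives the retraction. ■
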